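\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tail}{\overline{\Phi}}

\title{How Far Can Safe Exploration Go?\\ A Sampling Theorem for Markov Decision Processes\\ with Gaussian Process Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that explores under a Gaussian process model of safety spends part of its failure probability whenever it enters a new state. We determine how much territory a fixed failure probability can buy. The states form a planar grid of spacing $a$, moves may be irreversible, and the safety feature is a stationary Gaussian process with spectral mass $\E(\Omega)$ above frequency $\Omega$. For a class of kernels that includes the standard ones, and for thresholds in the percolating regime, the largest number of states that any algorithm can explore is $\exp(1/\E(\Theta(1/a)))$. A variant of \textsc{SafeMDP} attains this limit. It is exponential in a power of the resolution for Mat\'ern kernels and doubly exponential for the squared exponential kernel. On a fixed, sufficiently fine grid, safe exploration can go on forever if and only if the prior is band-limited. For Mat\'ern kernels we also find, with its exact constant, the smallest safety margin that can be attained on a positive fraction of a large map. The constant is the Szeg\H{o} prediction error of the sampled field.
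\end{abstract}

\section{Introduction}

A robot that cannot afford a single failure has to judge a state before entering it. The \textsc{SafeMDP} algorithm of Turchetta, Berkenkamp and Krause~\cite{TBK16} makes this judgement with a Gaussian process (GP), and moves only to states of the Markov decision process (MDP) from which it knows a safe way back. Its authors ask how much a safe algorithm can explore at best. Their answer is relative to a certificate: the algorithm finds every state that can be verified by a chain of Lipschitz bounds. Their rover experiment uses the GP posterior in place of this certificate, and meets two obstacles. A guarantee for the whole run draws on a ``probability budget'' at every new state, so they settle for a guarantee per step. In addition, the resolution of the grid limits how well the model predicts neighbouring states.

In this paper we show that these are two forms of one obstacle, which applies to every algorithm. The part of the terrain that varies faster than the grid cannot be learned from other states, however often they are measured. It makes each new state slightly risky, and these risks add up. We compute the resulting limit and show that it can be reached.

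\textbf{Related Work.}
Safe optimization with GPs~\cite{Sui15} was extended to MDPs in~\cite{TBK16}, and later to goal-directed exploration~\cite{TBK19}, reward maximization~\cite{Wachi20} and information-based sampling~\cite{Bottero22}. Prajapat et al.~\cite{Prajapat24} prove complete exploration for nonlinear systems on continuous domains, with a sample bound that involves no discretization. Recent work lowers the computational cost~\cite{Murali26} and allows stochastic motion~\cite{Shinde26}. The completeness theorems in this literature typically assume a bounded norm in a reproducing kernel Hilbert space. They either compare with a set generated by a particular certificate, or let the agent measure arbitrarily close to the edge of the certified region. Moldovan and Abbeel~\cite{Moldovan12} work with a Bayesian belief, as we do, and constrain the probability of return at each step. To our knowledge, no earlier result determines how much an arbitrary algorithm can explore on a given grid under a GP prior.

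Karaman and Frazzoli~\cite{Karaman12} used percolation to find a critical speed for flight through a random forest. Their limit comes from the dynamics of the vehicle, whereas ours comes from prediction. Percolation of Gaussian excursion sets goes back to~\cite{MS83}, and we quote~\cite{MRV23} for the critical level. Our decoupling lemma adapts to many blocks an idea of Muirhead~\cite{Muirhead23}, who applies Gaussian interpolation to Lipschitz thresholds. Fourier lower bounds and polynomial upper bounds for prediction errors are standard tools in kernel approximation~\cite{Madych92,Schaback95}. The exact constant relies on the prediction theorem of Helson and Lowdenslager~\cite{HL58}.

\textbf{Contribution.}
We bound the number of states that any algorithm visits before it fails (Theorem~\ref{thm:limit}). We then show that a variant of \textsc{SafeMDP} explores nearly all of the connected safe region, up to a margin, out to a distance of matching size (Theorem~\ref{thm:complete}). The difficulty is that a smooth kernel reaches its full predictive accuracy only with data from many lengthscales away. The agent has to collect these data itself, on a random set that is full of unsafe holes. Together, the two theorems give a single law for the standard kernels and characterize the priors in our class that permit unending exploration (Theorem~\ref{thm:main}). Finally, for Mat\'ern kernels we determine the smallest attainable margin with its exact constant (Theorem~\ref{thm:sharp}). In that regime, the union bound over all states loses nothing to first order.

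\section{Problem Statement}
\label{sec:problem}

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm on $\R^2$. Distances refer to $|\cdot|$. The state space is the grid $\mathcal S=a\Z^2$ with spacing $a\in(0,1]$, and $\Lambda_R=\{s\in\mathcal S:|s|\le R\}$ is the finite map of radius $R$. The actions form a finite set $\mathcal A\subset\Z^2$, and action $j$ leads from $s$ to $s+aj$. We assume that every vector of $\Z^2$ is a sum of actions. Single moves need not be reversible, as in $\mathcal A=\{(1,0),(0,1),(-1,-1)\}$. We fix an integer $J\ge\max_{j\in\mathcal A}|j|$ such that any two states $s,s'$ with $|s-s'|\le a$ are joined, in both directions, by paths within distance $Ja$ of $s$.

The safety feature is a random function $r:\R^2\to\R$, and $h$ is the safety threshold. The agent starts at the origin, which is declared safe. It \emph{fails} when it enters any other state with $r(s)<h$. It can measure $r$ at its current state as often as it likes, with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. An algorithm is any rule, possibly randomized, that chooses moves and measurements from the history. All probabilities include the draw of $r$.

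\textbf{Assumptions on the safety feature.}
The function $r$ is a centred stationary GP with kernel $k(x)=\int e^{\ii\xi\cdot x}F(\xi)\,d\xi$ and $k(0)=1$. Throughout, we assume for some $\alpha\in(0,2]$ that
\begin{equation}
F(\xi)=F_0(\|\xi\|)\text{ with $F_0$ non-increasing},\qquad
\int\|\xi\|^\alpha F(\xi)\,d\xi<\infty,\qquad
k(x)=O(|x|^{-2-\alpha}).
\label{eq:assume}
\end{equation}
The second condition gives $\Ex(r(x)-r(y))^2=O(|x-y|^\alpha)$, so we may take $r$ continuous. The central quantity is the \emph{spectral tail}
\[
\E(\Omega)=\int_{\|\xi\|>\Omega}F(\xi)\,d\xi ,
\]
which is $O(\Omega^{-\alpha})$. The kernel is \emph{band-limited} if $\E(\Omega)=0$ for some $\Omega$. It has a \emph{polynomial tail} if $\E(\Omega)=\Theta(\Omega^{-2\nu})$ for some $\nu>0$. It has a \emph{rapid tail} if $\E(A\Omega)\le\E(\Omega)^2$ for some $A>1$ and all large $\Omega$. We call a kernel with a polynomial or rapid tail \emph{regular}. Negative powers of $0$ are read as $\infty$.

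Long journeys require a well connected safe region. Let $h_c$ be the supremum of the levels $\ell$ for which $\{r\ge\ell\}$ contains a lengthwise crossing of $[0,4L]\times[0,L]$ with probability tending to one as $L\to\infty$. Under~\eqref{eq:assume} we always have $h_c>-\infty$ (Appendix~\ref{app:prelim}). If $r$ is almost surely $C^3$, then $h_c=0$. Indeed, by~\cite[Theorem~1.7]{MRV23}, for $\ell>0$ the probability that $\{r\ge\ell\}$ crosses a large rectangle of any fixed shape tends to zero, and symmetry and planar duality give the rest. Our proofs do not use the value of $h_c$.

\textbf{Goal.}
Let $\mathcal S^\star$ be the strongly connected component of the origin among the safe states. This is what an agent that knew $r$ could visit and return from. For a margin $\epsilon>0$, let $\C_\epsilon$ be the set of points of the plane that are joined to the origin by a continuous path in $\{r\ge h+\epsilon\}$. Neither set refers to a certificate. We will see that $p_h=\sup_{\epsilon>0}\Prob(\C_\epsilon\text{ is unbounded})$ is positive when $h<h_c$.

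Let $\mathsf N$ be the number of distinct states, other than the origin, that an algorithm visits before its first failure, or in total if it never fails. For a budget $\delta\in(0,1)$ and a success probability $p\in(0,p_h)$, our goal is to determine
\[
N^*(a)=\sup\{N:\text{ some algorithm has }\Prob(\text{failure})\le\delta\text{ and }\Prob(\mathsf N\ge N)\ge p\}.
\]

\section{\textsc{SafeMDP} with a Budget per State}

The algorithm runs \textsc{SafeMDP} on maps of doubling radius. As in~\cite{TBK16}, it keeps a set $S$ of certified states, and a subset $\hat S$ of those that it can reach and return from. It is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{\textsc{SafeMDP} with a budget per state}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} spacing $a$, actions $\mathcal A$, kernel $k$, noise level $\sigma$, threshold $h$, budget $\delta$
\STATE $S\gets\{0\}$
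\FOR{phase $R=2,4,8,\dots$}
\LOOP
\STATE $S\gets S\cup\{s\in\Lambda_R\setminus\{0\}:\hat\mu(s)-\sqrt{\beta(|s|)}\,\hat\sigma(s)\ge h\}$
\STATE $\hat S\gets$ strongly connected component of $0$ in $S$
\STATE \textbf{if} every state of $\hat S$ has $q_R$ measurements \textbf{then} end the phase
\STATE Move within $\hat S$ to a state with fewer, and bring it up to $q_R$ measurements
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Classification.}
Let $\hat\mu$ and $\hat\sigma$ be the posterior mean and standard deviation given the measurements so far. Each state receives its share of the budget once, according to its distance from the origin:
\begin{equation}
\beta(t)=2\log\frac{24\,n^2\log^2n}{\delta},\qquad n=1+t/a,\quad t\ge a .
\label{eq:beta}
\end{equation}
A state is certified the first time its lower confidence bound reaches $h$. No Lipschitz constant is needed.

\textbf{Sampling.}
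In phase $R$, every state of $\hat S$ is measured until it has $q_R=\lceil\sigma^2\beta(R)^2\rceil$ measurements in total. This number is polylogarithmic in the size of the map, and we do not try to optimize it. We write $\hat S_R$ for $\hat S$ at the end of phase $R$. All of its states have been visited by then. For the analysis, we let the algorithm continue after a failure.

\section{Theoretical Results}

All proofs are in the appendix. The first lemma justifies the choice~\eqref{eq:beta}.

\begin{lemma}
\label{lem:safe}
With probability at least $1-\delta$, Algorithm~\ref{alg} never certifies an unsafe state, and hence never fails. Moreover, for each $R$, the event $G_R$ that $r(s)\le\hat\mu(s)+\sqrt{\beta(|s|)}\,\hat\sigma(s)$ for all $s\neq0$ at the end of phase $R$ has probability at least $1-\delta$.
\end{lemma}

The next two lemmas explain the role of the spectral tail. It cannot be predicted from other states, while the lower frequencies can be predicted from any set of positive density, whatever its shape.

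\begin{lemma}
\label{lem:floor}
The conditional variance of $r(s)$, given the exact values at any set of other states, is at least $\frac12\E(18/a)$.
\end{lemma}

\begin{lemma}
\label{lem:extra}
Let $Q$ be a square of $n\times n$ states and let $\rho>0$. Suppose that at least $\rho n^2$ states of $Q$ have been measured, each with an averaged noise variance of at most $\tau$. Then every $s\in Q$ satisfies
\[
\hat\sigma(s)^2\le e^{10n}\Big(\int\min(1,a\|\xi\|)^{\rho n}F(\xi)\,d\xi+\tau\Big).
\]
\end{lemma}

Lemma~\ref{lem:floor} leads to a limit that holds even with exact measurements and unlimited time.

\begin{theorem}
\label{thm:limit}
For every $h\in\R$ there is a constant $C=C(k,h,\mathcal A)$ such that, for every $a\in(0,1]$, every algorithm and every integer $N\ge1$,
\[
\Prob(\mathsf N\ge N)\le3\exp\big(-N\,e^{-C/\E(18/a)}\big).
\]
\end{theorem}

Lemma~\ref{lem:extra} leads to a converse. From here on we run Algorithm~\ref{alg} with $\delta=a$, which meets any fixed budget once the grid is fine.

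\begin{theorem}
\label{thm:complete}
Let $\epsilon>0$ with $h+\epsilon<h_c$, and let $\zeta,\eta\in(0,1)$. Then $\C_\epsilon$ is unbounded with positive probability, and there are $c,C,a_0>0$ such that the following hold for all $a\le a_0$.
\begin{enumerate}
\item[(a)] If a phase $R\ge C$ satisfies $\log R\le\E(c/a)^{\eta-1}$, then for every state $x$ with $|x|\le R/20$,
\[
\Prob(x\in\C_\epsilon\setminus\hat S_R)\le\zeta,\qquad
\Prob\big(\C_\epsilon\text{ is unbounded and }\operatorname{dist}(x,\hat S_R)>C\big)\le\zeta .
\]
\item[(b)] If the tail is polynomial, the same bounds hold whenever $R\ge C$ and $\log R\le c_0\,\epsilon^2a^{-2\nu}$, where $c_0>0$ depends only on $k$ and $\mathcal A$.
\item[(c)] If $k$ is band-limited, then with probability at least $\Prob(\C_\epsilon\text{ is unbounded})-\zeta$ the algorithm never fails, the set of visited states is exactly $\mathcal S^\star$, and this set is infinite.
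\end{enumerate}
\end{theorem}

These two theorems combine into our main result.

\begin{theorem}
\label{thm:main}
Let $h<h_c$, $\delta\in(0,1)$ and $p\in(0,p_h)$.
\begin{enumerate}
\item[(a)] If $k$ is regular, there are $c,C>0$ such that, for all small $a$,
\[
\frac1{\E(c/a)}\ \le\ \log N^*(a)\ \le\ \frac1{\E(C/a)} .
\]
The lower bound is attained by Algorithm~\ref{alg}.
\item[(b)] If $k$ is not band-limited, then for every $a\in(0,1]$ every algorithm almost surely either fails or stays in a finite set. If $k$ is band-limited, then for all small $a$ Algorithm~\ref{alg} fails with probability at most $\delta$ and has $\mathsf N=\infty$ with probability at least $p$.
\end{enumerate}
\end{theorem}

Thus the logarithm of the explorable volume is the reciprocal of the variance that lies above the Nyquist frequency $\pi/a$, up to a constant factor in that frequency. Part~(b) does not require a regular kernel.

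Our last result says how close to the threshold an agent can go on a map that is still within its range. Consider the Mat\'ern spectrum $F(\xi)=\frac{\nu}{\pi}\lambda^{2\nu}(\lambda^2+\|\xi\|^2)^{-\nu-1}$, with $\nu,\lambda>0$. Write $\langle\cdot\rangle$ for the average over $\omega\in[-\pi,\pi]^2$, and put
\begin{equation}
f_a(\omega)=4\pi\nu\lambda^{2\nu}\sum_{j\in\Z^2}\big(a^2\lambda^2+\|\omega+2\pi j\|^2\big)^{-\nu-1}\quad(a\ge0),\qquad
\kappa^2=\exp\langle\log f_0\rangle .
\label{eq:kappa}
\end{equation}
The sampled field has spectral density $a^{2\nu}f_a$. Let $\Psi(\epsilon)$ be the expected fraction of the states of $\Lambda_R$ that are visited before any failure and satisfy $r(s)\le h+\epsilon$.

\begin{theorem}
\label{thm:sharp}
Let $k$ be a Mat\'ern kernel. Let $a\to0$, and let $R=R(a)$ be a power of two such that the number $N$ of states in $\Lambda_R$ satisfies
\[
\kappa\,a^\nu\sqrt{2\log N}\ \longrightarrow\ \epsilon_*\in(0,\infty).
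\]
\begin{enumerate}
\item[(a)] If $\epsilon<\epsilon_*$, then $\Psi(\epsilon)\to0$, uniformly over all algorithms.
\item[(b)] There is a constant $C_1=C_1(k,\mathcal A)$ such that, if $h+C_1\epsilon_*<h_c$, then Algorithm~\ref{alg}, stopped after phase $R$, has $\liminf\Psi(\epsilon)>0$ for every $\epsilon>\epsilon_*$.
\end{enumerate}
\end{theorem}

The condition in part~(b) ensures that the agent can cross the map. Part~(a) does not follow from a bound for single steps, since a state that is surrounded by visited states has a prediction error below $\kappa a^\nu$. The proof uses instead that the product of the prediction errors over a region is a determinant, which does not depend on the order of the visits.

\section{Examples}

The table evaluates Theorem~\ref{thm:main} for four families of kernels that satisfy~\eqref{eq:assume}. The rational quadratic kernel is $(1+\|x\|^2)^{-\gamma}$ with $\gamma>1$. For the last row one may take any smooth, radially non-increasing density $F$ with compact support. We have $h_c=0$ in the last three rows, and in the first when $\nu>3$.

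\begin{center}
\begin{tabular}{llll}
\toprule
Kernel & $\E(\Omega)$ & $N^*(a)$ & Spacing for $N$ states\\
\midrule
Mat\'ern-$\nu$ & $\Theta(\Omega^{-2\nu})$ & $\exp\Theta(a^{-2\nu})$ & $\Theta((\log N)^{-1/(2\nu)})$\\
Rational quadratic & $e^{-\Theta(\Omega)}$ & $\exp\exp\Theta(a^{-1})$ & $\Theta((\log\log N)^{-1})$\\
Squared exponential & $e^{-\Theta(\Omega^2)}$ & $\exp\exp\Theta(a^{-2})$ & $\Theta((\log\log N)^{-1/2})$\\
Band-limited & $0$ for large $\Omega$ & $\infty$ & independent of $N$\\
\bottomrule
\end{tabular}
\end{center}

The last column gives the resolution that a guarantee for a whole mission requires. It changes slowly with the size of the mission, so a joint guarantee is affordable on a moderately finer grid. On the other hand, no choice of confidence parameter can replace this resolution. In the first three rows, any rule that keeps finding new states on a fixed grid eventually fails. This includes rules with a constant $\beta$.

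\section{Conclusion}

We determined how far safe exploration can go on a grid under a GP prior. The limit is set by the spectral mass that the grid cannot resolve, and \textsc{SafeMDP} reaches it when each state has its own share of the budget. The results assume a correct prior and a planar, state-dependent safety feature. They do not cover the slope constraints of the rover experiment in~\cite{TBK16}. The constants in Theorem~\ref{thm:main}, and the critical spacing for band-limited priors, remain open.

{\small
\begin{thebibliography}{99}
\bibitem{TBK16} M.~Turchetta, F.~Berkenkamp and A.~Krause. Safe exploration in finite Markov decision processes with Gaussian processes. \emph{NIPS}, 2016. arXiv:1606.04753.
\bibitem{Sui15} Y.~Sui, A.~Gotovos, J.~Burdick and A.~Krause. Safe exploration for optimization with Gaussian processes. \emph{ICML}, 2015.
\bibitem{TBK19} M.~Turchetta, F.~Berkenkamp and A.~Krause. Safe exploration for interactive machine learning. \emph{NeurIPS}, 2019.
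\bibitem{Wachi20} A.~Wachi and Y.~Sui. Safe reinforcement learning in constrained Markov decision processes. \emph{ICML}, 2020.
\bibitem{Bottero22} A.~Bottero, C.~Luis, J.~Vinogradska, F.~Berkenkamp and J.~Peters. Information-theoretic safe exploration with Gaussian processes. \emph{NeurIPS}, 2022.
\bibitem{Prajapat24} M.~Prajapat, J.~K\"ohler, M.~Turchetta, A.~Krause and M.~Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.
\bibitem{Murali26} S.~Murali, S.~Deka and D.~Baumann. Computationally efficient safe exploration in reinforcement learning. arXiv:2609.22919, 2026.
\bibitem{Shinde26} N.~Shinde, D.~Hirsch, M.~Yip and S.~Herbert. Safe Stochastic Explorer: enabling safe goal driven exploration in stochastic environments and safe interaction with unknown objects. arXiv:2602.00868, 2026.
\bibitem{Moldovan12} T.~Moldovan and P.~Abbeel. Safe exploration in Markov decision processes. \emph{ICML}, 2012.
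\bibitem{Karaman12} S.~Karaman and E.~Frazzoli. High-speed flight in an ergodic forest. \emph{ICRA}, 2012.
\bibitem{MS83} S.~Molchanov and A.~Stepanov. Percolation in random fields I, II. \emph{Theoretical and Mathematical Physics} 55, 1983.
\bibitem{MRV23} S.~Muirhead, A.~Rivera and H.~Vanneuville, with an appendix by L.~K\"ohler-Schindler. The phase transition for planar Gaussian percolation models without FKG. \emph{Annals of Probability} 51, 2023. Numbering as in arXiv:2010.11770, version of December 2020.
\bibitem{Muirhead23} S.~Muirhead. A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309, 2023.
\bibitem{Madych92} W.~Madych and S.~Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. \emph{Journal of Approximation Theory} 70, 1992.
\bibitem{Schaback95} R.~Schaback. Error estimates and condition numbers for radial basis function interpolation. \emph{Advances in Computational Mathematics} 3, 1995.
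\bibitem{HL58} H.~Helson and D.~Lowdenslager. Prediction theory and Fourier series in several variables. \emph{Acta Mathematica} 99, 1958.
\bibitem{Kesten82} H.~Kesten. \emph{Percolation Theory for Mathematicians}. Birkh\"auser, 1982.
\end{thebibliography}}

\appendix

\section{Preliminary lemmas}
\label{app:prelim}

We write $\tail$ for the upper tail of the standard normal law. For $u\ge0$, it lies between a constant times $e^{-u^2/2}/(1+u)$ and $e^{-u^2/2}$.

When measurement locations are chosen from past observations and independent randomness, the posterior is given by the usual GP formulas for the realized locations. In particular, the posterior variance is the least mean squared error of a linear predictor for the realized design, regarded as fixed. For the predictor $\sum_xc_xr(x)$ of $r(s)$, this error is
\begin{equation}
\int|P(\xi)|^2F(\xi)\,d\xi,\qquad P(\xi)=e^{\ii\xi\cdot s}-\sum_xc_xe^{\ii\xi\cdot x}.
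\label{eq:mse}
\end{equation}
Independent noise of variance at most $\tau$ adds at most $\tau\sum_xc_x^2$.

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
By martingale convergence it suffices to treat finite sets. Tile the frequency plane by squares $\Pi$ of side $2\pi/a$. Their Euclidean diameter is $D=2\sqrt2\pi/a$. By orthogonality, the mean of $|P|^2$ over each $\Pi$ is at least one. Since $F_0$ is non-increasing,
\[
\int_\Pi|P|^2F\ \ge\ \operatorname{area}(\Pi)\inf_\Pi F\ \ge\ \int_\Pi F_0(\|\xi\|+D)\,d\xi .
\]
Summing over the tiles bounds~\eqref{eq:mse} from below by $2\pi\int_D^\infty F_0(t)(t-D)\,dt\ge\frac12\E(2D)$. Finally, $2D\le18/a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Let $m=\lceil\rho n/2\rceil$. At least $m$ rows of $Q$ contain $m$ or more measured states, since otherwise there would be at most $2(m-1)n<\rho n^2$ such states.

Consider integers $t_1<\dots<t_m$ and $t$ in a range of $n$ consecutive integers. The Lagrange basis polynomials $l_1,\dots,l_m$ for these nodes satisfy
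\[
\sum_{i}|l_i(t)|\le\sum_{i=1}^m\frac{n^{m-1}}{(i-1)!\,(m-i)!}=\frac{(2n)^{m-1}}{(m-1)!}\le e^{2n}.
\]
For real $\omega$, the integral form of the interpolation remainder gives
\[
\Big|e^{\ii\omega t}-\sum_il_i(t)e^{\ii\omega t_i}\Big|\le\frac{n^m|\omega|^m}{m!}\le e^n|\omega|^m .
\]
Interpolate along each of $m$ well measured rows to the column of $s$, and then along that column to $s$. The resulting weights have $\sum_x|c_x|\le e^{4n}$. Their error function satisfies both $|P(\xi)|\le(e^n+e^{3n})(a\|\xi\|)^m$ and $|P(\xi)|\le1+e^{4n}$. Hence $|P(\xi)|\le e^{5n}\min(1,a\|\xi\|)^m$. Now use~\eqref{eq:mse} and $2m\ge\rho n$.
\end{proof}

A random set $\B\subseteq\Z^2$ is \emph{$\theta$-sparse} if $\Prob(Z\subseteq\B)\le\theta^{\#Z}$ for every finite $Z$. In $\Z^2$, paths and connected sets use the four nearest neighbours, while $*$-paths and $*$-connected sets use all eight neighbours. We use planar duality~\cite{Kesten82}: a rectangle has a left--right path avoiding a given set unless that set contains a top--bottom $*$-path.

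\begin{lemma}
\label{lem:sparse}
For all $\theta\in(0,1)$ and $\epsilon>0$ there are $p_0,L_0>0$ with the following property. Let $L\ge L_0$, and let $T$ be a functional on $C([-3L,3L]^2)$ that is $1$-Lipschitz in the supremum norm and satisfies $\Prob(T(r)<\epsilon)\le p_0$. Then $\{z\in\Z^2:T(r(Lz+\cdot))\le0\}$ is $\theta$-sparse.
\end{lemma}

\begin{proof}
Given a finite set $Z$, keep $n\ge\#Z/49$ of its points that are congruent modulo $7$. If two of them differ by $7j$, their boxes $Lz+[-3L,3L]^2$ are at distance at least $L|j|$. By~\eqref{eq:assume},
\[
\chi_L=\sum_{j\in\Z^2\setminus\{0\}}\ \sup_{|x|\ge L|j|}|k(x)|\ \longrightarrow\ 0\qquad(L\to\infty).
\]
Let $\psi_z$ be $1-T(r(Lz+\cdot))/\epsilon$, truncated to $[0,1]$. For $\gamma>0$ put $W=\exp(\gamma\sum_z\psi_z)$, where the sum runs over the $n$ points. We claim that
\begin{equation}
\Ex W\le\exp\Big(\frac{n\gamma^2\chi_L}{2\epsilon^2}\Big)\prod_z\Ex e^{\gamma\psi_z}.
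\label{eq:decouple}
\end{equation}

Replace $r$ in each box by its piecewise linear interpolant on a fine mesh, and mollify $\psi_z$ as a function of the mesh values. By bounded convergence, it suffices to prove~\eqref{eq:decouple} for these smooth functions, which satisfy $\|\nabla\psi_z\|_1\le1/\epsilon$. Let $X$ be the vector of all mesh values. Let $X'$ be independent of $X$, with the same law in each box but with independent boxes. Put $X^t=\sqrt t\,X+\sqrt{1-t}\,X'$. Gaussian integration by parts gives
\[
\frac{d}{dt}\Ex W(X^t)=\frac{\gamma^2}2\sum_{z\ne z'}\sum_{x,x'}k(x-x')\,\Ex\big[(\partial_x\psi_z\,\partial_{x'}\psi_{z'}\,W)(X^t)\big]
\le\frac{n\gamma^2\chi_L}{2\epsilon^2}\,\Ex W(X^t),
\]
where $x$ and $x'$ run over the meshes of the boxes $z$ and $z'$. Integrating over $t\in[0,1]$ proves~\eqref{eq:decouple}.

Choose $\gamma$ with $4e^{-\gamma}=\theta^{49}$, and put $p_0=e^{-\gamma}$. Then $\Ex e^{\gamma\psi_z}\le1+p_0e^\gamma=2$. For large $L$, the right side of~\eqref{eq:decouple} is at most $4^n$. By Markov's inequality, all $\psi_z$ equal one with probability at most $(4e^{-\gamma})^n\le\theta^{\#Z}$.
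\end{proof}

Taking $T=\min r-\ell$ with $\ell$ very negative shows that $h_c>-\infty$. Indeed, for $\theta<1/8$, the probability that a $\theta$-sparse set contains a $*$-path across a rectangle of fixed shape tends to zero as the rectangle grows, and duality applies.

For a set $\B\subseteq\Z^2$ and $M\in\{1,2,4,\dots\}$, let $\B_M$ be the set of $u\in\Z^2$ such that $Mu+[-2M,2M]^2$ contains a $*$-path of $M$ distinct sites, at least half of them in $\B$. Call $z$ \emph{free for} $\B$ if $\lfloor z/M\rfloor\notin\B_M$ for every $M$. The floor is taken in each coordinate.

\begin{lemma}
\label{lem:coarse}
Let $\B$ be $\theta$-sparse, with $\theta_1=400\sqrt\theta\le1/2$.
\begin{enumerate}
\item[(i)] Each $\B_M$ is $\theta_1^{1/25}$-sparse, and each $z$ is free with probability at least $1-2\theta_1$.
\item[(ii)] For $u\notin\B_M$ there are connected sets $Y_{M,u}\subseteq(Mu+[-2M,2M]^2)\setminus\B$ with at least $M^2$ sites. Whenever the sets in question are defined, $u\in Y_{1,u}$, and $Y_{M,u}$ meets $Y_{2M,\lfloor u/2\rfloor}$ as well as every $Y_{M,u'}$ with $|u-u'|\le1$.
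\item[(iii)] If $0$ and $z$ are free, they are joined by a path that avoids $\B$ and stays within $7(1+|z|)$ of $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There are at most $(4M+1)^28^M2^M\le400^M$ ways to choose the $*$-path and a subset of at least $M/2$ of its sites. Hence $\Prob(u\in\B_M)\le\theta_1^M$, and summing over $M$ gives the second claim. Points $u$ that are congruent modulo $5$ have disjoint boxes. The same count therefore bounds by $\theta_1^{Mn}$ the probability that $n$ such points all lie in $\B_M$. This gives the first claim.

(ii) Consider the rectangles
\[
H_{M,u}=Mu+[-2M,2M]\times[0,M-1],\qquad V_{M,u}=Mu+[0,M-1]\times[-2M,2M].
\]
A top--bottom $*$-path in $H_{M,u}$ has at least $M$ sites, so more than $M/2$ of its sites lie outside $\B$. By duality and Menger's theorem, $H_{M,u}$ has more than $M/2$ disjoint lengthwise crossings that avoid $\B$. Each has more than $4M$ sites. The same holds for $V_{M,u}$. Let $Y_{M,u}$ be the union of all these crossings.

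If $V$ is $V_{M,u'}$ with $|u-u'|\le1$, or $V_{2M,\lfloor u/2\rfloor}$, then $H_{M,u}$ spans the width of $V$, and $V$ spans the height of $H_{M,u}$. Their lengthwise crossings therefore meet. This proves the intersection properties and, with $u'=u$, connectedness. For $M=1$ the horizontal crossing is a row through $u$.

(iii) Let $M'$ be the least power of two with $M'\ge\max(1,|z|)$, so that $|\lfloor z/M'\rfloor|\le1$. By~(ii), the union of the sets $Y_{M,0}$ and $Y_{M,\lfloor z/M\rfloor}$ over $M\le M'$ is connected. It lies within $|z|+3M'$ of $0$.
\end{proof}

Order $\Z^2$ and $\mathcal S$ row by row from bottom to top, and from left to right within a row. Let $\mathcal P$ be the set of lattice points that precede $0$. The theorem of Helson and Lowdenslager~\cite[Theorem~1]{HL58} states that, for every integrable $g\ge0$,
\begin{equation}
\inf_P\,\langle|P|^2g\rangle=\exp\langle\log g\rangle ,
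\label{eq:HL}
\end{equation}
where $P$ runs over the trigonometric polynomials $1+\sum_{j\in\mathcal P}p_je^{\ii j\cdot\omega}$. The same holds with $-\mathcal P$ in place of $\mathcal P$. For even $g$, the coefficients may be taken real.

\begin{lemma}
\label{lem:szego}
Let $k$ be a Mat\'ern kernel and $\eta\in(0,1)$. There is an integer $n_0\ge J$ such that the following hold for all small $a$ and all states $s$.
\begin{enumerate}
\item[(i)] A linear predictor of $r(s)$ from the states that precede $s$ and lie within $n_0a$ of it, with weights independent of $a$, has root mean squared error at most $(1+\eta)\kappa a^\nu$.
\item[(ii)] Given the values at all states that precede $s$ or are farther than $n_0a$ from it, the conditional standard deviation of $r(s)$ is at least $(1-\eta)\kappa a^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substituting $\omega=a\xi$ in~\eqref{eq:mse} shows that $\sum_jp_jr(s+aj)$ has variance $a^{2\nu}\langle|P|^2f_a\rangle$, where $P=\sum_jp_je^{\ii j\cdot\omega}$. As $a\downarrow0$, $f_a$ increases to $f_0$. All these functions are bounded below by one positive constant, and $f_0(\omega)=\Theta(\|\omega\|^{-2\nu-2})$ on $[-\pi,\pi]^2$.

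(i) Fix an integer $m>\nu$ and let $P_0=(1-e^{-\ii\omega_1})^m$. Then $g=|P_0|^2f_0$ is integrable and $\langle\log g\rangle=\langle\log f_0\rangle$. By~\eqref{eq:HL}, some admissible $P_1$ has $\langle|P_0P_1|^2f_0\rangle\le(1+\eta)^2\kappa^2$. Since $\mathcal P$ is closed under addition, $P_0P_1$ is admissible too. It gives the predictor, because $f_a\le f_0$.

(ii) Apply~\eqref{eq:HL} to $1/f_0$ and $-\mathcal P$. This gives a polynomial $P_2$ with $\langle|P_2|^2/f_0\rangle<((1-\eta)\kappa)^{-2}$. By dominated convergence, the same holds with $f_a$ for small $a$. Let $n_0\ge J$ bound the frequencies of $P_0P_1$ and $P_2$. The error polynomial $P$ of any finite predictor from the states in~(ii) shares only the frequency $0$ with $P_2$. Hence
\[
1=|\langle P\overline{P_2}\rangle|^2\le\langle|P|^2f_a\rangle\,\langle|P_2|^2/f_a\rangle ,
\]
which proves the claim.
\end{proof}

\section{Safety}
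\label{app:safety}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
There are $8(n-1)$ states with $1+|s|/a=n$, so
\[
\sum_{s\ne0}e^{-\beta(|s|)/2}\le\frac\delta3\sum_{n\ge2}\frac1{n\log^2n}\le\delta .
\]
The time at which $s$ is first certified is a stopping time. If it is finite, the posterior probability of $r(s)<h$ at that time is at most $e^{-\beta(|s|)/2}$. Summing over $s$ proves the first claim. For the second, condition on the measurements at the end of phase $R$ and use the same sum.
\end{proof}

Now consider an arbitrary algorithm. Let $s_0=0,s_1,s_2,\dots$ be the distinct states that it enters, up to and including its first failure. Let $\mathcal F_t$ be generated by its random bits, all noise variables, and the exact values $r(s_0),\dots,r(s_t)$. Whether $s_t$ exists, and which state it is, is determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the value $r(s_t)$ is Gaussian. Its variance $v_t^2$ is the conditional variance for the realized states, regarded as fixed.

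For $\Delta,u,v>0$, on the event that $s_t$ exists and $v_t\ge v$, we have
\begin{equation}
\Prob(r(s_t)\le h+\Delta\mid\mathcal F_{t-1})\ \le\ \tail(u)+\frac{\Prob(r(s_t)<h\mid\mathcal F_{t-1})}{\tail(u+\Delta/v)} .
\label{eq:onestep}
\end{equation}
Indeed, if the conditional mean is at least $h+\Delta+uv_t$, the first term suffices. Otherwise the second term is at least one. Thus a step that has a fair chance of landing on low ground also carries a definite risk. It remains to show that no algorithm can stay on high ground.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We may assume $\E(18/a)>0$. Choose $\theta$ with $128\sqrt\theta\le e^{-1}$. Apply Lemma~\ref{lem:sparse} with $\epsilon=1$, with $L\ge\max(L_0,J)$, and with $T=H-\max r$ for a sufficiently large $H>h$. Call the cell $Lz+[0,L)^2$ \emph{high} if $r$ exceeds $H$ somewhere in it. The high cells form a $\theta$-sparse set. There are at most $64^n$ $*$-connected sets of $n$ cells that contain cell $0$. With probability at least $1-(128\sqrt\theta)^n\ge1-e^{-n}$, each of them has fewer than $n/2$ high cells.

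Put $\phi=a^2/(8L^2)$ and $n=\lceil2\phi N\rceil$. A cell contains at most $4L^2/a^2$ states, and a move has length at most $L$. Therefore $s_0,\dots,s_N$ meet a $*$-connected set of at least $n$ cells. Outside an event of probability $e^{-2\phi N}$, the event $\mathsf N\ge N$ thus implies that at least $\phi N-1$ of the states $s_1,\dots,s_N$ have $r\le H$.

By Lemma~\ref{lem:floor}, $v_t\ge v:=\sqrt{\E(18/a)/2}$. Let
\[
\Delta=H-h,\qquad u=\sqrt{2\log(4/\phi)},\qquad b=\tail(u+\Delta/v).
\]
Define $W_t=0$ if $s_t$ does not exist or is unsafe, $W_t=1+b$ if $h\le r(s_t)\le H$, and $W_t=1$ otherwise. If $s_t$ exists, then~\eqref{eq:onestep} gives
\[
\Ex[W_t\mid\mathcal F_{t-1}]\le1-\Prob(r(s_t)<h\mid\mathcal F_{t-1})+b\,\Prob(r(s_t)\le H\mid\mathcal F_{t-1})\le1+b\,\tail(u)\le1+\frac{b\phi}4 .
\]
Hence $\Ex\prod_{t\le N}W_t\le e^{Nb\phi/4}$. Markov's inequality and $\log(1+b)\ge b/2$ yield
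\[
\Prob(\mathsf N\ge N)\le e^{-2\phi N}+(1+b)^{1-\phi N}e^{Nb\phi/4}\le3e^{-Nb\phi/4}.
\]
Finally, $\log(4/(b\phi))=O(\log(2/a)+v^{-2})=O(1/\E(18/a))$, because $\E(18/a)=O(a^\alpha)$.
\end{proof}

\section{Completeness}
\label{app:complete}

Fix $h,\epsilon,\zeta,\eta$ as in Theorem~\ref{thm:complete}. Decreasing $\eta$ strengthens the claim, so we assume $\eta\le1/2$. We first construct a network of safe corridors that does not depend on $a$. We then show that the explored set spreads through it.

\textbf{Corridors.}
We use two lengths, $L\ge1$ and $0<w\le L/4$. A point $y$ is \emph{open} if $r\ge h+\epsilon/2$ within distance $2w$ of $y$. In this section and the next, \emph{cell} $z$ is the square $Lz+[-L/2,L/2]^2$. Consider the two rectangles
\[
[-2L,2L]\times[-L/2,L/2]\qquad\text{and}\qquad[-L,L]\times[L/2,L],
\]
together with their rotations by multiples of $90^\circ$. These are six rectangles of aspect ratio four. Call $z$ \emph{good} if each of their translates by $Lz$ has a lengthwise crossing by open points. In that case let $X_z$ be the union of six such crossings. The following facts are elementary.
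\begin{itemize}
\item The set $X_z$ is compact and path-connected, and it contains a point of cell $z$.
\item If $z$ and $z'$ are good nearest neighbours, then $X_z$ meets $X_{z'}$.
\item Every path from cell $z$ to the complement of $Lz+[-L,L]^2$ meets $X_z$.
\end{itemize}

Let $\B$ be the set of sites that are not good. For any $\theta>0$, this set is $\theta$-sparse once $L$ is large enough and $w$ is then small enough. To see this, let $T(r)$ be the supremum of the levels at which $y\mapsto\min_{|y'-y|\le2w}r(y')$ has all six crossings, minus $h+\epsilon/2$. This functional is $1$-Lipschitz, and $T>0$ implies that $0$ is good. Moreover, $T\ge\epsilon/4$ if $\{r\ge h+\epsilon\}$ has the six crossings and
\begin{equation}
|r(y)-r(y')|\le\epsilon/4\quad\text{for all }y,y'\in[-3L,3L]^2\text{ with }|y-y'|\le2w .
\label{eq:osc}
\end{equation}
The first event has probability close to one for large $L$, since $h+\epsilon<h_c$. The second then has probability close to one for small $w$, by continuity. So Lemma~\ref{lem:sparse} applies.

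We fix $\theta$, then $L$, then $w$, such that each of the following has probability at least $1-\zeta/8$: a given site is free for $\B$; a given site is free for a given $\B_M$; and~\eqref{eq:osc} holds. This is possible by applying Lemma~\ref{lem:coarse}(i) to $\B$ and again to $\B_M$. The length $L$ may be taken as large as we wish.

For $u\notin\B_M$, put $\mathbf X_{M,u}=\bigcup_{z\in Y_{M,u}}X_z$. This is a path-connected set of open points within $2LM+2L$ of $LMu$.

\textbf{Spreading.}
Fix a phase $R$ as in Theorem~\ref{thm:complete}(a) or~(b), with $C=220L$, and consider the end of that phase. Write $\beta=\beta(R)$. Since $\delta=a$, for small $a$ we have
\begin{equation}
\log(1/a)\le\beta\le5\log R+7\log(1/a).
\label{eq:betabounds}
\end{equation}
Every state of $\hat S_R$ has averaged noise variance at most $\beta^{-2}$. Below, $a$ is small, in particular $(J+1)a\le w$, and $o(\cdot)$ refers to $a\to0$, uniformly in $R$. We use three terms.
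\begin{itemize}
\item A point $y$ is \emph{secured} if $D(y)=\{s\in\mathcal S:|s-y|\le w\}$ is contained in $\hat S_R$. A set is secured if all its points are.
\item A state $s\in\Lambda_R$ is \emph{resolved} if $s=0$ or $16\beta(|s|)\hat\sigma(s)^2\le\epsilon^2$.
\item A set is \emph{passable} if, for each of its secured points $y$, all states within $w+Ja$ of $y$ are resolved.
\end{itemize}

\begin{lemma}
\label{lem:spread}
On $G_R$ the following hold.
\begin{enumerate}
\item[(i)] A path-connected, passable set of open points is secured if one of its points is.
\item[(ii)] The square $[-4L,4L]^2$ is passable. If the origin is open, it is secured.
\end{enumerate}
\end{lemma}

\begin{proof}
On $G_R$, a resolved state with $r(s)\ge h+\epsilon/2$ belongs to $S$. Indeed, for $s\ne0$ its lower confidence bound is at least $r(s)-2\sqrt{\beta(|s|)}\,\hat\sigma(s)\ge h$. Also, if $s\in\hat S_R$ and all states within $Ja$ of $s$ belong to $S$, then all states within $a$ of $s$ belong to $\hat S_R$, by the choice of $J$.

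(i) Let $y$ be a secured point of the set. All states within $w+Ja$ of $y$ belong to $S$. If $|y'-y|\le a$, each state of $D(y')$ is within $a$ of a state of $D(y)$, so $y'$ is secured. Repeat this along a path.

(ii) Let $|s|\le5L$, with $s\neq0$ within $Ja$ of a state of $\hat S_R$. Predicting from that single state gives $\hat\sigma(s)^2\le O(a^\alpha)+\beta^{-2}$. Since $\beta(|s|)\le\beta$ and $\beta(|s|)=O(\log(1/a))$, the state $s$ is resolved. This proves passability. If the origin is open, the two observations above give $D(0)\subseteq\hat S_R$, by induction on the distance from $0$.
\end{proof}

\begin{lemma}
\label{lem:reach}
For suitable $c$ and $c_0$ in Theorem~\ref{thm:complete}, and every $z$ with $L|z|\le R/10$, the following holds with probability at least $1-\zeta$. Every point of $\C_\epsilon$ in cell $z$ is secured. If $\C_\epsilon$ is unbounded, then $z$ is good and $X_z$ is secured.
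\end{lemma}

\begin{proof}
\emph{Step 1: two sources of dense data.}
Put $\rho=(w/(34L))^2$ and $n_M=M\lceil16L/a+1\rceil$. Then $16LM/a\le n_M\le17LM/a$.

First, let $y$ be secured, let $s$ be a state within $w+Ja$ of $y$, and let $n\ge2J$. The set $D(y)$ is a rectangle with at least $\lceil w/a\rceil$ states on each side, and it has a state within $Ja$ of $s$. Hence some $n\times n$ square contains both $s$ and a square in $D(y)$ of side $\min(n-J,\lceil w/a\rceil)$. In that $n\times n$ square, the density of $\hat S_R$ is at least
\begin{equation}
\min\big(1/2,\ w/(na)\big)^2 .
\label{eq:local}
\end{equation}
For $n\le n_1$, this is at least $\rho$.

Second, suppose that $\mathbf X_{M,u}$ is secured. For each $z'\in Y_{M,u}$, pick a point $y_{z'}\in X_{z'}$ in cell $z'$. Each $D(y_{z'})$ has at least $(w/a)^2$ states, and a state belongs to at most four of these sets. Their union thus has at least $M^2w^2/(4a^2)\ge\rho n_M^2$ states. Therefore
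\begin{equation}
\hat S_R\text{ has density at least $\rho$ in an $n_M\times n_M$ square containing all states within $8LM$ of $LMu$.}
\label{eq:global}
\end{equation}

\emph{Step 2: the scale of prediction.}
For part~(b) of the theorem, fix an integer $n>\max(2J,8\nu)$. For small $a$, the density~\eqref{eq:local} is $1/4$. With $m=n/4>2\nu$,
\[
\int\min(1,a\|\xi\|)^mF(\xi)\,d\xi=\int_0^1mt^{m-1}\E(t/a)\,dt=O(a^{2\nu}).
\]
Lemma~\ref{lem:extra} gives $\hat\sigma(s)^2\le C_0(a^{2\nu}+\beta^{-2})$ for states within $w+Ja$ of a secured point, with $C_0=C_0(k,\mathcal A)$. Take $c_0=1/(100C_0)$. By~\eqref{eq:betabounds}, $16\beta\hat\sigma(s)^2\le0.8\,\epsilon^2+o(1)$. Thus $\{y:|y|\le R-L\}$ is passable. We call this situation the \emph{local case}, and set $M_*=1$.

For part~(a), put
\[
K=40/\eta,\qquad c=e^{-(K+10)/\rho},\qquad n_*=\lceil(2/K)\log\beta\rceil .
\]
Split the integral of Lemma~\ref{lem:extra} at $\|\xi\|=c/a$. In an $n\times n$ square where $\hat S_R$ has density at least $\rho$, we obtain
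\begin{equation}
\hat\sigma(s)^2\le e^{-Kn}+e^{10n}\big(\E(c/a)+\beta^{-2}\big).
\label{eq:V}
\end{equation}
The hypothesis on $R$, together with~\eqref{eq:betabounds} and $\E(c/a)=O(a^\alpha)$, gives
\[
\E(c/a)=O(\beta^{-1/(1-\eta)})=O(\beta^{-1-\eta-\eta^2}).
\]
For $n\le2n_*$ we have $e^{10n}\le e^{20}\beta^\eta$. Hence
\begin{equation}
\hat\sigma(s)^2\le e^{-Kn}+o(1/\beta)\quad\text{for }n\le2n_*,\qquad\text{and}\qquad e^{-Kn}\le\beta^{-2}\quad\text{for }n\ge n_* .
\label{eq:V2}
\end{equation}
If $n_*\le n_1$, use~\eqref{eq:local} with $n=n_*$, which exceeds $2J$ for small $a$. By~\eqref{eq:V2}, we are again in the local case, and we set $M_*=1$.

Otherwise we are in the \emph{nonlocal case}. Let $M_*$ be the least power of two with $n_{M_*}\ge n_*$. Then $n_{M_*}\le2n_*$ and $LM_*\le an_*=o(R)$. Suppose that $M=M_*$, or that $M\le M_*$ and $u=0$. Suppose also that $LM(|u|+8)\le R$. We claim that
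\begin{equation}
\mathbf X_{M,u}\text{ is secured}\quad\Longrightarrow\quad LMu+[-7LM,7LM]^2\text{ is passable}.
\label{eq:jump}
\end{equation}
For $M=M_*$, this follows from~\eqref{eq:global} and~\eqref{eq:V2}. For $u=0$ and smaller $M$, we use that states near the origin have a large share of the budget. Namely, $n_M\ge1/a$ gives $\beta(8LM)=O(\log n_M)$. So $\beta(8LM)e^{-Kn_M}=o(1)$ uniformly in $M$, and the first bound in~\eqref{eq:V2} suffices.

\emph{Step 3: a chain from the origin to the target.}
Put $u_*=\lfloor z/M_*\rfloor$. With probability at least $1-a-6\zeta/8\ge1-\zeta$, all of the following hold:
\begin{itemize}
\item the event $G_R$ occurs;
\item $0$ and $z$ are free for $\B$, and $0$ and $u_*$ are free for $\B_{M_*}$;
\item \eqref{eq:osc} holds for $r$ and for $r(Lz+\cdot)$.
\end{itemize}
We work on this event. By Lemma~\ref{lem:coarse}(iii), there is a path $0=u_0,u_1,\dots,u_m=u_*$ that avoids $\B_{M_*}$, with $|u_i|\le7(1+|u_*|)$. It satisfies
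\[
LM_*(|u_i|+8)\le7L|z|+22LM_*\le0.8R\le R-L .
\]
Consider the chain
\[
\mathbf X_{1,0},\ \mathbf X_{2,0},\ \dots,\ \mathbf X_{M_*,0},\ \mathbf X_{M_*,u_1},\ \dots,\ \mathbf X_{M_*,u_m},\ \bigcup_{M\le M_*}\mathbf X_{M,\lfloor z/M\rfloor}.
\]
By Lemma~\ref{lem:coarse}(ii), each member is a path-connected set of open points that meets the next one. The first contains $X_0$, and the last contains $X_z$.

Once a member is secured, the next one is passable. In the local case this is immediate. In the nonlocal case it follows from~\eqref{eq:jump}, because the successor of $\mathbf X_{M,u}$ lies within $6LM$ of $LMu$. By Lemma~\ref{lem:spread}(i), the whole chain is secured as soon as $\mathbf X_{1,0}$ is. The square $Lz+[-L,L]^2$ is then passable as well, since it lies within $2LM_*$ of $LM_*u_*$.

\emph{Step 4: the two ends.}
We may assume that $\C_\epsilon$ is not empty. By~\eqref{eq:osc}, its points in $[-L,L]^2$ and in $Lz+[-L,L]^2$ are open. In particular, the origin is secured. If $\C_\epsilon\subseteq[-L,L]^2$, then all of $\C_\epsilon$ is secured by Lemma~\ref{lem:spread}, and we are done.

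Otherwise, a path in $\C_\epsilon\cap[-L,L]^2$ joins the origin to $X_0$. By Lemma~\ref{lem:spread}, this path and $\mathbf X_{1,0}$ are secured. By Step~3, so is $X_z$. Now let $x\in\C_\epsilon$ lie in cell $z$. Follow a path in $\C_\epsilon$ from $x$ to the origin until it first meets $X_z\cup\{0\}$. This piece stays in $Lz+[-L,L]^2$, consists of open points, and ends at a secured point. Hence $x$ is secured.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
If $0$ is free for $\B$, then $\bigcup_M\mathbf X_{M,0}$ is unbounded and path-connected. So with positive probability $\{r\ge h+\epsilon/2\}$ has an unbounded path component with non-empty interior. Some fixed rational point therefore lies in such a component with positive probability. By stationarity, so does the origin. Every level below $h_c$ has the form $h'+\epsilon'/2$ with $h'+\epsilon'<h_c$, so this proves the first assertion.

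For parts~(a) and~(b), apply Lemma~\ref{lem:reach} to a cell that contains $x$. A secured state belongs to $\hat S_R$. If $X_z$ is secured, then $\hat S_R$ has a state within $2L$ of $x$.

For part~(c), take $a$ so small that $\E(c/a)=0$. Then every phase $R\ge C$ is admissible in part~(a), and $M_*\to\infty$ as $R\to\infty$. By the reverse Fatou lemma, $G_R$ holds for infinitely many $R$ with probability at least $1-a$. Assume this. Assume also that no unsafe state is certified, that $0$ is free for $\B$, that~\eqref{eq:osc} holds, and that $\C_\epsilon$ is unbounded. For small $a$, all this has probability at least $\Prob(\C_\epsilon\text{ is unbounded})-\zeta$.

The initial part of the chain in Steps~3 and~4, up to $\mathbf X_{M_*,0}$, uses only these events. Since $\hat S_R$ grows with $R$, each $\mathbf X_{M,0}$ is therefore secured from some phase on. Fix a state $s$. By~\eqref{eq:global} and~\eqref{eq:V},
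\[
\limsup_{R\to\infty}\hat\sigma(s)^2\le e^{-Kn_M}\qquad\text{for all large }M,
\]
so $\hat\sigma(s)\to0$. As $G_R$ holds infinitely often, every state with $r(s)>h$ is eventually certified. Almost surely no state has $r(s)=h$. Hence $S$ increases to the set of all safe states, and $\hat S_R$ increases to $\mathcal S^\star$. This set is infinite by~\eqref{eq:global}.
\end{proof}

\section{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\epsilon,\zeta>0$ such that $h+\epsilon<h_c$ and $\Prob(\C_\epsilon\text{ is unbounded})>p+2\zeta$. Let $a\le\min(\delta,\zeta)$ be small.

(a) Theorem~\ref{thm:limit} gives $\log N^*(a)=O(1/\E(18/a))$. For both kinds of regular tail, this is at most $1/\E(C/a)$ when $C$ is large and $a$ is small.

For the lower bound, the conclusions of Theorem~\ref{thm:complete}(a) hold whenever $\log R\le1/\E(c'/a)$, for a suitable $c'>0$. For a polynomial tail, this follows from part~(b) of that theorem. For a rapid tail, take $\eta=1/2$ and use $\E(c/a)^{-1/2}\ge1/\E(c/(Aa))$. For such a phase $R$, if it is large enough, the algorithm reaches distance $R/40$ without failure with probability at least $p$. On the way it visits at least $R/(40Ja)\ge2R$ states. Taking the largest admissible power of two, or arbitrarily large ones if $\E(c'/a)=0$, gives $\log N^*(a)\ge1/\E(c'/a)$.

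(b) If $k$ is not band-limited, let $N\to\infty$ in Theorem~\ref{thm:limit}, which holds for every $a\le1$. If it is, use Lemma~\ref{lem:safe} and Theorem~\ref{thm:complete}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Choose $\epsilon',\eta>0$ with $\epsilon<\epsilon'<(1-2\eta)\epsilon_*$. Put $v=(1-2\eta)\kappa a^\nu$, and take $n_0$ from Lemma~\ref{lem:szego}. Fix a large integer $n$, and cover $\Lambda_R$ by disjoint tiles of $n\times n$ states. For small $a$, the tiles contain at most $2N$ states. We use the notation of Appendix~\ref{app:safety}.

Call step $t$ a \emph{gamble} if $s_t$ lies in a tile, $v_t>v$, and $r(s_t)\le h+\epsilon'$. Sum~\eqref{eq:onestep} over the steps that satisfy the first two conditions, with $\Delta=\epsilon'$ and $u=(\log N)^{1/4}$. The sequence $(s_t)$ contains at most one failure. So the expected number of gambles is at most
\[
2N\,\tail(u)+\frac1{\tail(u+\epsilon'/v)}=o(N)+N^{\gamma^2+o(1)}=o(N),\qquad\gamma=\frac{\epsilon'}{(1-2\eta)\epsilon_*}<1 .
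\]
Call a tile \emph{exceptional} if it contains the origin, contains a gamble, or has two states whose values differ by more than $\epsilon'-\epsilon$. Since $n$ is fixed and $r$ is continuous and stationary, the expected number of states in exceptional tiles is $o(N)$.

Let $U$ be any other tile that has a state with $r\le h+\epsilon$, and let $A$ be its set of visited states. All of $U$ has $r\le h+\epsilon'$, so $v_t\le v$ for every $s_t\in A$. Regard $A$ as fixed, and let $\Sigma$ be the conditional covariance matrix of $(r(s))_{s\in A}$ given the values at all states outside $U$. Its determinant is the product of the successive conditional variances, in any order. We take first the order of the visits, and then the row by row order. Further conditioning only lowers variances, so
\[
v^{2\#A}\ \ge\ \prod_{s_t\in A}v_t^2\ \ge\ \det\Sigma\ \ge\ \prod_{s\in A}\operatorname{Var}\big(r(s)\ \big|\ r(s'):s'\text{ precedes }s\text{ or }s'\notin U\big).
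\]
At most $4n_0n$ states of $U$ are within $n_0a$ of a state outside $U$. Their factors on the right are at least a constant times $a^{2\nu}$, by Lemma~\ref{lem:floor}. All other factors are at least $((1-\eta)\kappa a^\nu)^2$, by Lemma~\ref{lem:szego}(ii). Hence
\[
\Big(\frac{1-\eta}{1-2\eta}\Big)^{\#A}\le e^{O(n)} .
\]
Thus $\#A=O(n)$, with a constant independent of $n$, of $a$ and of the algorithm. There are at most $2N/n^2$ tiles, so $\limsup\Psi(\epsilon)=O(1/n)$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Put $C_1=\max(4,1/(\kappa\sqrt{c_0}))$ and $\epsilon_1=C_1\epsilon_*$. The assumption on $N$ gives
\[
\beta:=\beta(R)\sim2\log N\sim4\log R\sim\frac{\epsilon_*^2}{\kappa^2a^{2\nu}} .
\]
In particular, $\log R\le c_0\epsilon_1^2a^{-2\nu}$ for small $a$. Choose $\epsilon'$ and $\eta>0$ with $(1+\eta)\epsilon_*<\epsilon'<\min(\epsilon,2\epsilon_*)$, and take $n_0$ from Lemma~\ref{lem:szego}.

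We apply Appendix~\ref{app:complete} with margin $\epsilon_1$ and with $\zeta=\frac15\Prob(\C_{\epsilon_1}\text{ is unbounded})>0$. We take $L$ so large that a cell contains a point with $r\le h$ with probability at least $1-\zeta$. This is possible because $r$ is ergodic, as $k(x)\to0$. Next, choose $w'\le w$ such that, with probability at least $1-\zeta$, the function $r$ varies by at most $\epsilon-\epsilon'$ over distances up to $w'$ in $[-2L,2L]^2$.

Fix $z$ with $L|z|\le R/10$. By Lemmas~\ref{lem:safe} and~\ref{lem:reach}, all of the following hold at the end of phase $R$ with probability at least $2\zeta-o(1)$:
\begin{itemize}
\item there has been no failure, and $X_z$ is secured;
\item cell $z$ contains a point $y$ with $r(y)\le h$;
\item the bound on the variation of $r$ holds in $Lz+[-2L,2L]^2$;
\item $r(s)\le\hat\mu(s)+\beta^{1/4}\hat\sigma(s)$ for all states in $Lz+[-2L,2L]^2$.
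\end{itemize}
The last item fails with probability $O(a^{-2}e^{-\sqrt\beta/2})=o(1)$. We work on the event that all four hold.

On $X_z$ we have $r\ge h+\epsilon_1/2>h+\epsilon'$. Let $U$ be the component of $\R^2\setminus X_z$ that contains $y$. Then $U\subseteq Lz+[-L,L]^2$, and $U\cap\{r\le h+\epsilon'\}$ is compact and not empty. Let $y^*$ be a point of this set with the smallest second coordinate. A state outside $U$ that is within $w$ of a point of $U$ is within $w$ of $X_z$, and so belongs to $\hat S_R$.

We claim that every state $s\in U$ strictly below $y^*$ belongs to $\hat S_R$. We argue by induction in the row by row order, with $a$ so small that $n_0a\le w$. Every state that precedes $s$ and lies within $n_0a$ of it belongs to $\hat S_R$, either by induction or by the previous paragraph. Lemma~\ref{lem:szego}(i) therefore gives
\[
\hat\sigma(s)^2\le((1+\eta)\kappa a^\nu)^2+O(\beta^{-2}),\qquad\text{so}\qquad
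(\sqrt\beta+\beta^{1/4})\,\hat\sigma(s)\le(1+\eta)\epsilon_*+o(1)<\epsilon' .
\]
Since $r(s)>h+\epsilon'$, the state $s$ is certified. Some action has a positive second coordinate, and some action has a negative one. Hence $s$ can be entered from a lower row and left towards a lower row, using states within $Ja\le n_0a$ of $s$. These states belong to $\hat S_R$, and so does $s$. This proves the claim.

It follows that all states strictly below $y^*$ and within $w'$ of it have been visited. For small $a$ there are at least $(w'/a)^2$ of them, and they all have $r\le h+\epsilon$. They lie within $2L$ of $Lz$, so each state is counted for at most $25$ values of $z$. There are at least $(R/(10L))^2$ admissible values of $z$, and $N\le(3R/a)^2$. Therefore
\[
\liminf\Psi(\epsilon)\ \ge\ \frac{\zeta}{25}\Big(\frac{w'}{30L}\Big)^2\ >\ 0 .\qedhere
\]
\end{proof}

\end{document}
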